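# Sharp Minimax Estimation of Network Treatment Effects in Clusters of Any Size and in Single Networks With Rare Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency bounds under partial interference are usually derived for clusters of bounded size. We study independent clusters of any size, with any known exposure mapping and unrestricted dependence within clusters. The optimal weights are generally not inverse propensity scores. They solve a load balancing problem, which is governed by the probability that the design reveals at least one member of a *set* of potential outcomes. We use them to compute the largest semiparametric efficiency bound over all dependence structures with given means and variances. For bounded outcomes and a known law of covariates and treatments, we find the exact minimax variance of unbiased estimators. In the same setting, we give an estimator whose maximum risk is at most twice the minimax risk, for every number and size of clusters.

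We then remove the clusters. Consider a Bernoulli experiment on one network of $n$ units, with fixed bounded outcomes that depend on own treatment and the number of treated neighbors, and a target policy that differs from the design. We construct an estimator that is asymptotically minimax among all estimators, including the constant. This holds for every sequence of graphs whose maximum degree $D$ is at most a small multiple of $\log n$ and whose average degree is of larger order than $(\log D)^2$.

## 1 Introduction

### 1.1 Motivation: Efficiency Beyond Small Clusters

Under partial interference, a treatment can affect other units in the same cluster but not units elsewhere (Hudgens and Halloran, 2008). Park and Kang (2022) derived the semiparametric efficiency bound for direct and spillover effects in this setting. They also pointed out two limits of their theory. First, it needs bounded clusters, and they knew of no efficiency theory for clusters that grow while their members stay arbitrarily dependent. Second, their efficient estimator generally stops being efficient when the true interference pattern is simpler than the one it allows for.

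These limits are connected. In a large cluster most treatment vectors are almost never assigned, so investigators rely on an exposure mapping, which says what part of the treatment vector matters to each unit. The standard estimator then divides each outcome by the probability of that unit's exposure (Aronow and Samii, 2017). Efficiency under particular restrictions has been studied by Qu et al. (2021) and Zhang and Imai (2023), and Sengupta et al. (2025) derive optimal balancing weights under independent, homoskedastic errors. These results do not say what precision can be guaranteed when the dependence in a large cluster is unknown.

The same question arises for fixed potential outcomes on a single network. Kandiros et al. (2026) bound the minimax rate when the design can be chosen. Karwa et al. (2026) show that unbiased estimation under classical designs can need a sample size exponential in the degree. The closest work is Karwa and Airoldi (2026). For a fixed design and any exposure mapping, they derive lower bounds from the probabilities that disjoint sets of potential outcomes go unobserved, and these match upper bounds in rate in several settings. In survey sampling, Chen et al. (2020) approximate the best linear estimator within a factor $\pi/2$, and Aronow and Lopatto (2026) give a bound for unbiased estimators that is attained under pairwise independent sampling. Our aim is to find the optimal weights and the leading constant of the risk.

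### 1.2 Our Contribution

Call a pair of a unit and an exposure a *cell*. The estimand gives each cell $v$ a coefficient $c_v$, and the treatment assignment reveals a random set $S$ of cells. With $N$ independent and identically distributed clusters, outcomes in $[-1,1]$, and a known law of covariates and treatments, we prove that the minimax mean squared error lies between $Q/2$ and $Q$, where

$$
Q=\max_{0\le \phi\le 1}\ \frac{\big(E\sum_v |c_v|\phi_v\big)^2}{1+N\,E\max_{v\in S}\phi_v^2}. \tag{1}
$$

Here $\phi$ may depend on the covariates. The result holds for every cluster size, exposure mapping, and design that reveals each relevant cell with positive probability. The factor $1/2$ improves to one as an explicit effective sample size grows (Theorem 3.2). It yields necessary and sufficient conditions for consistency, for the root-$N$ rate, and for the efficiency bound to equal the minimax risk asymptotically (Corollary 3.1). The underlying weights also give the exact worst-case semiparametric bound, whether or not the propensity score is known (Theorem 3.1).

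The main difficulty is the lower bound. Under an exposure mapping the same potential outcome appears under many assignments, so one joint law must be unfavorable for all of them at once. Perfect correlation fails, because it lets common exposures stand in for rare ones. We arrange the cells in a Markov chain, ordered by how hard they are to observe. In every revealed set, the hardest cell is then sufficient and the others add no information.

Our last main result needs no partial interference. Suppose treatments are independent and exposures are local and rare, in the sense of Assumption 4.1. We show that a single network obeys the analogue of (1), with the blocks of its least favorable partition in the role of clusters (Theorem 4.1). For Bernoulli experiments with anonymous interference and a policy different from the design, this gives the exact minimax constant under conditions on the degrees alone (Corollary 4.1).

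Several tools are borrowed. Balanced allocations go back to Megiddo (1974), Fujishige (1980), and Hajek (1990), and their levels are a discrete form of the capacity derivative of Huber and Strassen (1973). Reduction to a hardest one-parameter family follows Donoho (1994). For independent sampling from a convex model, Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) characterize the risk up to constants by optimizing over pairs of laws, which here would be laws of whole potential outcome tables. When each draw reveals one cell, truncated importance weighting is known to be rate optimal (Ma et al., 2022). We also use cascaded binary channels (Cover, 1972), the weighted van Trees argument (Gill and Levit, 1995), the idea of clumps (Aldous, 1989), and the random partition of Miller et al. (2013). What is new is the least favorable law and the reduction of a network to blocks, which together turn these tools into explicit and sharp bounds.

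## 2 Setup

### 2.1 Notation

We observe $N$ independent and identically distributed clusters, and drop the cluster index $i$ when possible. The covariates $X$ include the cluster size $M$, which is finite but need not be bounded, and any network within the cluster. The treatment vector $A\in\{0,1\}^M$ has propensity score $e(a\mid x)$. Unit $j$ has potential outcomes $Y_j(a)$, and we observe $Y_j(A)$.

We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. A maximum over the empty set is zero.

### 2.2 Causal Estimands Under an Exposure Mapping

For known weights $w_j$, the estimand is

$$
\tau=E\sum_{a}\sum_{j=1}^M w_j(a,X)Y_j(a).
$$

Let $\pi(a_{-j};\alpha)$ be the probability of $a_{-j}$ when the peers of $j$ are treated independently with probability $\alpha$. The direct effect has $w_j=(2a_j-1)\pi(a_{-j};\alpha)/M$. The indirect, or spillover, effect has $w_j=(1-a_j)\{\pi(a_{-j};\alpha)-\pi(a_{-j};\alpha')\}/M$.

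An exposure mapping is a family of known functions $T_j(a,x)$. The choice $T_j(a,x)=a$ imposes no restriction. A *cell* is a pair $v=(j,\ell)$, where $\ell$ is a value of $T_j$. Its coefficient is

$$
c_v(x)=\sum_{a:\,T_j(a,x)=\ell}w_j(a,x),
$$

and $s_v(x)$ is the sign of $c_v(x)$. Let $\mathcal V(x)$ be the set of cells with $c_v(x)\neq0$. The cell $(j,\ell)$ is *revealed* if $T_j(A,X)=\ell$, and $S$ is the set of revealed cells in $\mathcal V(X)$.

**Assumption 2.1.**

- (A1) *Exposure:* $Y_j(a)$ depends on $a$ only through $T_j(a,X)$. We write $Y_v$ for its value in cell $v$.
- (A2) *Ignorability:* the potential outcomes are jointly independent of $A$ given $X$.
- (A3) *Positivity:* $\mathrm{pr}(v\in S\mid X=x)>0$ for all $v\in\mathcal V(x)$.
- (A4) *Scale:* $0<E\sum_v|c_v(X)|<\infty$.

Under (A1), $\tau=E\sum_v c_v(X)Y_v$. Condition (A3) has no uniform lower bound, and the joint law of the $Y_v$ is unrestricted.

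### 2.3 Balanced Weights

We define the weights for an abstract finite system, because we use them twice. A system consists of cells with masses $m_v>0$, a finite set $\Omega$ with a positive measure $\Lambda$, and a set of cells $S(\omega)$ for each $\omega\in\Omega$. Every cell lies in some $S(\omega)$.

An *allocation* is a family $h_v(\omega)\ge0$ that vanishes unless $v\in S(\omega)$ and satisfies $\int h_v\,d\Lambda=m_v$. Its *load* and *levels* are

$$
W(\omega)=\sum_v h_v(\omega),\qquad f_v=\min\{W(\omega):v\in S(\omega)\}.
$$

The allocation is *balanced* if $h_v(\omega)>0$ implies $W(\omega)=f_v$. In words, each cell places its weight only on the least loaded of the configurations that reveal it.

By Lemma A.1, balanced allocations exist, they are exactly the minimizers of $\int W^2d\Lambda$, and they all have the same load. For a set $U$ of cells, put

$$
m(U)=\sum_{v\in U}m_v,\qquad \nu(U)=\Lambda\{\omega:S(\omega)\cap U\ne\emptyset\}.
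$$

The same lemma gives, for every $b\ge0$,

$$
W(\omega)=\max_{v\in S(\omega)}f_v,\qquad \int(W-b)_+\,d\Lambda=\max_U\{m(U)-b\,\nu(U)\}. \tag{2}
$$

In particular, the highest level is $\max_{U\neq\emptyset} m(U)/\nu(U)$. Horvitz–Thompson weighting is the allocation $h_v=m_v1(v\in S)/\nu(\{v\})$, which uses $\nu$ only on single cells.

For clusters we use one system for each $x$. Here $\Omega$ is the support of $e(\cdot\mid x)$ and $\Lambda=e(\cdot\mid x)$, and we write $W=W(A,X)$. We choose the balanced allocation of least Euclidean norm. It is a semialgebraic, hence measurable, function of the masses and propensity scores.

## 3 Efficiency Under Partial Interference With Clusters of Any Size

### 3.1 Worst-Case Semiparametric Efficiency

Let $g_v(x)$ and $\sigma_v^2(x)$ be the conditional mean and variance of $Y_v$, and put $\tau(X)=\sum_vc_v(X)g_v(X)$.

The efficiency bound is the variance of the canonical gradient (Bickel et al., 1993). We generate the tangent space by multiplying each of three laws by $1+t\zeta$, with $\zeta$ bounded and conditionally centered. They are the law of $X$, the conditional law of the potential outcomes, and the propensity score. The last is held fixed when it is known.

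**Theorem 3.1 (Worst-Case Efficiency Bound).** *Suppose Assumption 2.1 holds. Fix the law of $(X,A)$, the means $g_v$, and the variances $0<\sigma_v^2<\infty$. Let $h$ be the balanced allocation for the masses $m_v=|c_v|\sigma_v$, with load $W_\sigma$. Suppose $EW_\sigma^2$ and $E(\sum_v|c_vg_v|)^2$ are finite. Over all joint laws of the potential outcomes with these means and variances, the largest efficiency bound for $\tau$ is*

$$
\mathrm{var}\{\tau(X)\}+EW_\sigma^2, \tag{3}
$$

*whether or not $e$ is known. It is attained at a law whose efficient influence function is $H-\tau$, where*

$$
H=\tau(X)+\sum_{v\in S}s_vh_v(A,X)\,\frac{Y_v-g_v(X)}{\sigma_v(X)}. \tag{4}
$$

We make three remarks. First, for the average treatment effect with $M=1$, (3) is the bound of Hahn (1998). Without an exposure restriction there is only one allocation, and $H-\tau$ is the influence function of Park and Kang (2022).

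Second, (4) involves no covariances, and its variance is at most (3) under every dependence structure.

Third, (4) is doubly robust. If $\widetilde H$ is built from working functions $\widetilde e,\widetilde g,\widetilde\sigma$, then conditioning on $X$ gives

$$
E\widetilde H-\tau=E\sum_v\big\{s_v\widetilde\sigma_v^{-1}E(\widetilde h_v\mid X)-c_v\big\}(g_v-\widetilde g_v), \tag{5}
$$

whenever the expectations exist. The first factor vanishes if $\widetilde e=e$, and the second if $\widetilde g=g$.

### 3.2 Finite-Sample Minimax Risk

An efficiency bound describes a fixed law as $N\to\infty$, and it can mislead when clusters are large relative to $N$. We therefore turn to finite samples.

Fix a known law of $(X,A)$. Let $\mathcal P$ contain all laws that satisfy Assumption 2.1 and have potential outcomes in $[-1,1]$. The minimax risk over all estimators is

$$
R_N=\inf_{\widehat\tau}\sup_{P\in\mathcal P}E_P(\widehat\tau-\tau)^2 .
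$$

From now on the masses are $m_v=|c_v|$. Let $h$ and $W$ be the balanced allocation and its load, and put $V=EW^2$. Define $\lambda$, $J$, and $Q$ by

$$
\lambda=N\,E(W-\lambda)_+,\qquad J=\frac{N\,E(W\wedge\lambda)^2}{\lambda^2},\qquad Q=\frac{\lambda^2(1+J)}{N^2}. \tag{6}
$$

The first equation has a unique positive root, because its right side is continuous, nonincreasing, and positive at zero. Lemma A.2 shows that this $Q$ equals (1). The number $J$ acts as an effective sample size. Put

$$
\kappa(J)=\frac{1+J}{(1+\sqrt J)^2}\in[1/2,1].
$$

Our estimator caps the load of each cluster at $\lambda$:

$$
\widehat\tau_\lambda=\frac1N\sum_{i=1}^N\Big(1\wedge\frac{\lambda}{W_i}\Big)\sum_{v\in S_i}s_vh_v(A_i,X_i)Y_{iv}.
$$

We write $\widehat\tau_\infty$ for the version without a cap.

**Theorem 3.2 (Minimax Risk for Any Exposure Mapping).** *Under Assumption 2.1, the following hold on $\mathcal P$ for every $N\ge1$.*

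*(i) The smallest maximum variance of an unbiased estimator is exactly $V/N$, and $\widehat\tau_\infty$ attains it.*

*(ii) Over all estimators,*

$$
\kappa(J)\,Q\ \le\ R_N\ \le\ \sup_{P\in\mathcal P}E_P(\widehat\tau_\lambda-\tau)^2\ \le\ Q .
$$

In words, no procedure can guarantee less than half the maximum risk of $\widehat\tau_\lambda$, and the possible gain vanishes as $J\to\infty$.

The lower bound can hold with equality. For one cell of mass one that is always revealed, it equals $(1+\sqrt N)^{-2}$, the exact minimax risk found by Hodges and Lehmann (1950).

The upper bounds use (A1) only through conditional means. Hence the theorem is unchanged if the exposure mapping restricts only the means, or only the marginal laws, of the outcomes.

**Corollary 3.1 (Exact Overlap Conditions).** *In the setting of Theorem 3.2, let the whole problem vary with $N$, with $E\sum_v|c_v|$ bounded.*

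*(i) $R_N\to0$ if and only if, for every $\epsilon>0$,*

$$
N\inf\big\{\mathrm{pr}(S\cap U\neq\emptyset):\ U=U(X)\subseteq\mathcal V(X),\ E\,m(U)\ge\epsilon\big\}\to\infty .
$$

*(ii) $R_N=O(1/N)$ if and only if $E\{W(W\wedge\sqrt N)\}=O(1)$.*

*(iii) If $V<\infty$, then $NR_N/V\to1$ if and only if $E\{W^21(W>\epsilon\sqrt{NV})\}=o(V)$ for every $\epsilon>0$.*

Part (i) says that overlap under interference is a property of sets. Each cell may be so rare that it is unlikely to appear in the sample at all. What matters is that every set carrying a fixed share of the estimand is hit often.

## 4 Efficiency in a Single Network

### 4.1 Rare Exposures and the Least Favorable Partition

We now consider one finite population, with mutually independent treatments of known law. The potential outcomes are fixed and vary freely in $[-1,1]$. The target is $\theta(y)=\sum_{v\in\mathcal V}c_vy_v$, and $m_v=|c_v|>0$. The minimax risk over all estimators is

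$$
R=\inf_{\widehat\theta}\sup_yE\{\widehat\theta-\theta(y)\}^2,
$$

where the expectation is over the assignment only.

Cell $v$ is revealed on an event $E_v$ of probability $p_v$, which is determined by the treatments of a set of units $\mathcal N_v$. Two cells *overlap* if these sets intersect. Let $\rho(u,v)=|\mathcal N_u\triangle\mathcal N_v|$.

**Assumption 4.1.** There are numbers $\Delta\ge2$, $0\le r<d$, and $\gamma\le1/(2\Delta)$ with the following properties.

- (N1) *Locality:* $|\mathcal N_v|\ge d$, and each cell overlaps at most $\Delta$ cells, counting itself.
- (N2) *Rarity:* $0<p_v\le\gamma$.
- (N3) *Separation:* if $u$ and $v$ overlap and $\rho(u,v)>r$, then $\mathrm{pr}(E_u\cap E_v)\le\gamma\max(p_u,p_v)$.

Call a revealed cell $v$ *screened* if it overlaps a revealed cell $u$ with $\rho(u,v)>r$ and $p_u\le p_v$. Otherwise call it *retained*.

Two overlapping retained cells are within distance $r$, while cells that do not overlap are at distance at least $2d>2r$. By the triangle inequality, overlap is therefore an equivalence relation on the retained cells. We call its classes *clumps*. A clump has at most $\Delta$ cells and diameter at most $r$.

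Let $\Lambda(C)$ be the probability that the set $C$ is a clump, and let $S(C)=C$. By (N3),

$$
\mathrm{pr}(v\text{ is screened})\le\Delta\gamma p_v,\qquad\text{so}\qquad \sum_{C\ni v}\Lambda(C)\ge p_v/2 . \tag{7}
$$

Thus the possible clumps form a system as in Section 2.3. Let $h$ and $W$ be its balanced allocation and load. Define $\lambda,J,Q$ by (6), with $N=1$ and with $E$ replaced by $\int\cdot\,d\Lambda$. The estimator is

$$
\widehat\theta=\sum_{\text{clumps }C}\Big\{1\wedge\frac{\lambda}{W(C)}\Big\}\sum_{v\in C}s_vh_v(C)\,y_v . \tag{8}
$$

For a partition $\Pi$ of the cells, define the analogue of (1) in which blocks replace clusters:

$$
Q(\Pi)=\max_{0\le\phi\le1}\frac{(\sum_vm_v\phi_v)^2}{1+\sum_{B\in\Pi}E\max_{v\in S\cap B}\phi_v^2}.
$$

**Theorem 4.1 (Minimax Risk in a Single Network).** *Suppose the treatments are independent and Assumption 4.1 holds. Put $\varepsilon=\Delta^{6r/d}-1+\Delta^{-1}+2\gamma\Delta^6$. Then*

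$$
\frac{\kappa(J)\,Q}{(1+\varepsilon)^2}\ \le\ R\ \le\ \sup_yE\{\widehat\theta-\theta(y)\}^2\ \le\ (1+\varepsilon)\,Q .
$$

*Moreover, the maximum of $Q(\Pi)$ over partitions into blocks of at most $\Delta$ cells lies between $Q/(1+\varepsilon)$ and $(1+\varepsilon)Q$.*

In words, when $\varepsilon$ is small, the least favorable outcomes behave as if the network consisted of independent blocks. The network itself need not have a sparse cut. The partition only has to keep most clumps whole, and this is always possible when $r\log\Delta$ is small relative to $d$.

### 4.2 Direct and Spillover Effects on a Graph

Consider an undirected graph on $n$ units with degrees $d_j$, maximum degree $D\ge2$, and average degree $\bar d$. Units are treated independently with a fixed probability $p\in(0,1)$. Put $q=p\wedge(1-p)$.

Interference is anonymous: the outcome $y_j(z,l)\in[-1,1]$ depends on the unit's own treatment $z$ and its number $l$ of treated neighbors. Let $b_j(l;\alpha)$ be the Binomial$(d_j,\alpha)$ probability of $l$. The estimand is

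$$
\theta=\bar y(z;\alpha)-\bar y(z';\alpha'),\qquad \bar y(z;\alpha)=\frac1n\sum_{j=1}^n\sum_{l=0}^{d_j}b_j(l;\alpha)\,y_j(z,l).
$$

Here $\alpha,\alpha'\in[0,1]$ are fixed, $(z,\alpha)\neq(z',\alpha')$, and $\alpha\ne p$. This covers direct, indirect, total, and global effects.

Fix $0<\epsilon_0<q\wedge(|\alpha-p|/2)$ so small that

$$
\max\{b_j(l;\alpha),b_j(l;\alpha')\}\le b_j(l;p)\quad\text{whenever }|l/d_j-p|<\epsilon_0 . \tag{9}
$$

Such a choice exists. For $\alpha\in(0,1)$, the quantity $d_j^{-1}\log\{b_j(l;\alpha)/b_j(l;p)\}$ is a fixed affine function of $l/d_j$ that is negative at $p$. The same holds for $\alpha'$, and the values $0$, $p$, and $1$ are immediate.

Put $d=\lceil(\bar d\wedge\log n)^{1/2}\log D\rceil$ and $r=\sqrt d$. Call a cell $(j,z,l)$ *rare* if $d_j\ge d$ and $|l/d_j-p|\ge\epsilon_0$. Let $Q$ and $J$ refer to the rare cells with nonzero coefficients. Let $\widetilde\theta$ apply (8) to these cells and Horvitz–Thompson weights to the rest.

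**Corollary 4.1 (Exact Minimax Constant on General Graphs).** *In this setting, take any sequence of graphs with $(\log D)^2=o(\bar d\wedge\log n)$. Then*

$$
\{\kappa(J)-o(1)\}\,Q\ \le\ R\ \le\ \sup_yE(\widetilde\theta-\theta)^2\ \le\ \{1+o(1)\}\,Q .
$$

*If also $D\le c\log n$ for a constant $c<1/\{2\log(1/q)\}$, then $J\to\infty$ and $Q\to0$. In that case $R/Q\to1$, and $\widetilde\theta$ is asymptotically minimax among all estimators.*

When $\alpha,\alpha'\in\{0,1\}$, only fully treated and fully untreated sets of neighbors enter the estimand. The corollary then holds under arbitrary neighborhood interference.

## 5 Some Examples of Optimal Weights

### 5.1 Clustered Case

Under $\mathcal P$, the maximum variance of the Horvitz–Thompson estimator is the second moment of its load divided by $N$. It is attained when every $s_vY_v$ in a cluster equals the same fair sign.

*Asymmetric households.* Park and Kang (2022) describe a two-person household in which unit 1 is affected by both treatments and unit 2 only by its own. Treat each independently with probability $p\le1/2$, and target the household mean when both are treated.

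The two levels are $1/(2p^2)$ and $1/\{2p(1-p)\}$. Thus $V=1/\{4p^2(1-p)\}$, against $(1+3p)/(4p^2)$ for Horvitz–Thompson weighting. The optimal estimator ignores unit 2 in households where both are treated, because those households already carry the heaviest load. The least favorable correlation between the two outcomes is $p/(1-p)$.

*Stratified interference.* Suppose $e(a\mid x)>0$ depends on $a$ only through the number treated, and the target is a direct or indirect effect. With no exposure restriction, the load is $\sum_j|w_j(a,x)|/e(a\mid x)$, which also depends only on the number treated.

Now take $T_j=(a_j,\sum_{k\ne j}a_k)$. Each $w_j$ is constant on cells, so the same weights form an allocation. It is balanced, because all assignments that reveal a given cell have the same load. Hence this widely used restriction changes neither $V$ nor $Q$. For the direct effect under Bernoulli$(p)$ assignment in clusters of size $M$, both models have

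$$
V\ge\{\alpha^2/p+(1-\alpha)^2/(1-p)\}^M .
$$

*An unbounded gain.* Let a cluster contain $k\ge2$ groups of $b=\lceil\log_2k\rceil$ units, treated by fair coins. Add $b^k$ further units, one for each choice of a member from every group, each affected only by its $k$ chosen members. Target the mean outcome of these further units when everyone is treated.

By symmetry and uniqueness of the load, all levels are equal. Hence

$$
V=1/\mathrm{pr}(S\ne\emptyset)=(1-2^{-b})^{-k}\le4,
$$

although each exposure has probability $2^{-k}$. The Horvitz–Thompson load is a product of $k$ independent variables, each distributed as $2\,\mathrm{Binomial}(b,1/2)/b$. Its second moment $(1+1/b)^k$ grows faster than any power of $k$.

### 5.2 Single-Network Case

If any two units have neighborhoods that differ in more than $r$ members, all clumps are singletons. By (7), the balanced weights on retained cells are then within a factor $(1-\Delta\gamma)^{-1}$ of the Horvitz–Thompson weights. The two methods differ materially only when neighborhoods nearly coincide.

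For example, place $n$ units on a ring, each affected by a window of $L$ consecutive treatments. Take $p=1/2$ and target the global effect, with $L\to\infty$ and $n2^{-L}\to\infty$. Assumption 4.1 holds for large $L$ with $d=L$, $r=\sqrt L$, $\Delta=4L$, and $\gamma=2^{-r/2}$, and $\varepsilon\to0$.

By symmetry all levels are equal. So $J$ is the expected number of clumps and $Q=4/(1+J)$. A maximal run of $L+l$ equal treatments reveals $l+1$ cells, which form one clump if $2l\le r$. For $L+l\le n-2$, the expected number of such runs is $n2^{-(L+l+1)}$. Runs with $2l>r$ reveal $o(n2^{-L})$ cells on average. Hence $J\sim n2^{-L}$ and

$$
R\sim4\cdot2^L/n .
$$

For comparison, set treated outcomes to $1$ and control outcomes to $-1$. The Horvitz–Thompson estimator then has variance

$$
4^Ln^{-1}\sum_{|l|<L}(2^{1-L-|l|}-2^{2-2L})\sim6\cdot2^L/n .
$$

The optimal estimator gives equal weight to each run, whereas Horvitz–Thompson gives equal weight to each exposed unit.

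## 6 Discussion

This paper shows that, when dependence is unknown, the precision of network effect estimates is governed by the probability of revealing sets of potential outcomes. The resulting weights are optimal in clusters of any size and, asymptotically, in single networks with rare exposures.

The results have several limits. They concern the worst case, so an investigator who can learn the dependence, as in small households, may do better at a particular law. The finite-sample results assume a known design. When $J$ stays bounded, we determine the minimax risk only up to the factor $\kappa(J)$. Corollary 4.1 does not cover bounded degrees or the direct effect at $\alpha=p$, where exposures are not rare. Finally, the weights solve a convex quadratic program whose size can be exponential in the cluster or neighborhood size, and we make no claim of polynomial running time.

# Supplementary Material

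Section A states five lemmas. Section B uses them to prove the results in the main paper. Section C proves the lemmas.

## A Additional Results

**Lemma A.1 (Balanced Allocations).** *Balanced allocations exist and are exactly the minimizers of $\int W^2d\Lambda$. They share one load, have positive levels, and satisfy (2). For every function $\psi$,*

$$
\sum_vm_v\psi(f_v)=\int W\psi(W)\,d\Lambda . \tag{10}
$$

**Lemma A.2 (The Cap).** *Let $\phi_v^*=1\wedge(f_v/\lambda)$ and $\mu=E\sum_vm_v\phi_v^*$. Then*

$$
N\,E\max_{v\in S}\phi_v^{*2}=J,\qquad \mu^2=(1+J)Q,\qquad NQ=E\{W(W\wedge\lambda)\},
$$

*and (1) holds. The same is true with $N=1$ and $E$ replaced by $\int\cdot\,d\Lambda$.*

**Lemma A.3 (The Least Favorable Chain).** *Let $\mathcal V$ be finite and $\phi\in(0,1]^{\mathcal V}$. There are laws $P_t$, $|t|<1$, of a vector $\xi\in\{-1,1\}^{\mathcal V}$ with the following properties.*

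*(a) $E_t\xi_v=t\phi_v$, and $\xi_u=\xi_v$ whenever $\phi_u=\phi_v$.*

*(b) For any nonempty $S\subseteq\mathcal V$, let $\Phi=\max_{v\in S}\phi_v$ and let $Z$ be the value of $\xi$ at a maximizer. The likelihood ratio of $(\xi_v)_{v\in S}$ under $P_t$ relative to $P_0$ is $1+t\Phi Z$.*

*(c) The score $\dot\ell_t=\Phi Z/(1+t\Phi Z)$ satisfies $E_t(\xi_v\dot\ell_t)\le\phi_v$ for every $v\in\mathcal V$.*

When $S$ is empty, we set $\Phi=0$ and let $Z$ be an auxiliary fair sign.

**Lemma A.4 (A Bayes Risk Bound).** *For $|t|<1$, suppose the data have likelihood ratio $\prod_b(1+t\Phi_bZ_b)$ relative to $t=0$, with finitely many factors and score $\dot\ell_t$. Suppose the $\Phi_b\in[0,1]$ have a joint law free of $t$, and that given them the $Z_b$ are independent signs with means $t\Phi_b$. Let $K>0$ satisfy $\sum_bE\Phi_b^2\le K$. Let $\theta$ be a bounded, possibly random, target with*

$$
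E(\theta\mid t)=t\mu,\qquad E(\theta\dot\ell_t\mid t)\le\eta\mu,
$$

*where $\mu\ge0$ and $0\le\eta\le1$. Then there is a prior on $t$ under which every estimator satisfies*

$$
E(\widehat\theta-\theta)^2\ge\frac{(1-\eta)^2\mu^2}{(1+\sqrt K)^2}.
$$

**Lemma A.5 (A Random Partition).** *Under (N1), there is a random partition of the cells into blocks of size at most $\Delta$ such that every set of $\rho$-diameter at most $r$ meets at most $\Delta^{6r/d}+\Delta^{-1}$ blocks on average.*

## B Proof of the Theorems and Corollaries in the Main Paper

In all lower bounds, potential outcomes outside the cells under consideration are set to zero.

### B.1 Proof of Theorem 3.1

We first show that $H-\tau$ is a gradient at every law with the given moments. Take a submodel as in Section 3.1, and keep $H$ fixed at $t=0$. Apply (5) under the law at $t$.

Since $h_v\ge0$ and $E(h_v\mid X)=|c_v|\sigma_v$, the first factor in (5) is at most $C|t||c_v|$ in absolute value. The second is at most $C|t|\sigma_v$. Because $E\sum_v|c_v|\sigma_v=EW_\sigma<\infty$, we get $E_tH-\tau_t=O(t^2)$. The derivative of $\tau_t$ at zero is therefore the covariance of $H$ with the score, as required.

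Given $(A,X)$, the sum in (4) has mean zero. By Minkowski's inequality its conditional second moment is at most $W_\sigma^2$. Hence $\mathrm{var}(H)$, and with it the efficiency bound, is at most (3).

For equality, let $F(x)=\max_vf_v(x)$. Given $X=x$, draw $\xi$ from the law $P_0$ of Lemma A.3 with $\phi_v=f_v/F$, and set $Y_v=g_v+s_v\sigma_v\xi_v$. This law has the prescribed moments. Every cell with $h_v(A,X)>0$ has the highest level in $S$, so $\xi_v=Z$ for all such cells. Thus

$$
H-\tau=\{\tau(X)-\tau\}+W_\sigma Z,
$$

and its variance equals (3).

The first term is an $L^2$ limit of bounded scores for the law of $X$. For the second, fix $k$ and replace $P_0$ by the law with parameter $tF1(F\le k)$. This is a bounded perturbation of the potential outcome law. By Lemma A.3(b) and (2), its observed score is $W_\sigma Z\,1(F\le k)$, which converges to $W_\sigma Z$ in $L^2$ as $k\to\infty$.

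So $H-\tau$ lies in the tangent space, even when $e$ is known. It is therefore the canonical gradient. ∎

### B.2 Proof of Theorem 3.2

Because $E(h_v\mid X)=|c_v|$, the estimator $\widehat\tau_\infty$ is unbiased. Its $i$th summand is at most $W_i$ in absolute value, so its variance is at most $V/N$.

Capping at any $b>0$ changes that summand by at most $(W_i-b)_+$ and leaves it bounded by $W_i\wedge b$. Hence

$$
E(\widehat\tau_b-\tau)^2\le\{E(W-b)_+\}^2+E(W\wedge b)^2/N . \tag{11}
$$

At $b=\lambda$ the right side is $Q$. This proves both upper bounds.

For the lower bounds, fix $b>0$. Given $X$, draw $\xi$ from $P_t$ with $\phi_v=1\wedge(f_v/b)$, and set $Y_v=s_v\xi_v$. These laws belong to $\mathcal P$. By (10),

$$
\tau=t\,E\{W(W\wedge b)\}/b .
$$

By Lemma A.3(b) and (2), the sample has likelihood ratio $\prod_i(1+t\Phi_iZ_i)$, where $\Phi_i=(W_i\wedge b)/b$.

This likelihood ratio is a polynomial in $t$ with bounded coefficients, so the Cramér–Rao inequality applies at $t=0$. Every unbiased estimator has variance there of at least

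$$
\frac{[E\{W(W\wedge b)\}]^2}{N\,E(W\wedge b)^2}\ge\frac{E\{W(W\wedge b)\}}{N}.
$$

Letting $b\to\infty$ proves (i).

For (ii), take $b=\lambda$ and apply Lemma A.4 with $\theta=t\mu$, $\eta=0$, and $K=J$. By Lemma A.2, the resulting bound is $\mu^2/(1+\sqrt J)^2=\kappa(J)Q$. ∎

### B.3 Proof of Corollary 3.1

Write $\delta(b)=E(W-b)_+$, and let $C$ bound $EW=E\sum_v|c_v|$. We use $Q/2\le R_N\le Q$ throughout.

(i) By (6) and Lemma A.2, $(\lambda/N)^2\le Q\le C\lambda/N$. So $R_N\to0$ if and only if $\lambda/N\to0$. Since $\lambda/N=\delta(\lambda)$ and $\delta$ is nonincreasing, this holds if and only if $\delta(aN)\to0$ for every $a>0$. By (2),

$$
\delta(aN)=\max_{U}\{E\,m(U)-aN\,\mathrm{pr}(S\cap U\ne\emptyset)\}.
$$

If this tends to zero for every $a$, then $E\,m(U)\ge\epsilon$ forces $N\,\mathrm{pr}(S\cap U\neq\emptyset)\ge\{\epsilon-o(1)\}/a$, uniformly in $U$. As $a$ is arbitrary, the stated condition follows.

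Otherwise $\delta(aN)\ge\epsilon$ along a subsequence, for some $a,\epsilon>0$. The maximizing sets then have $E\,m(U)\ge\epsilon$ and $N\,\mathrm{pr}(S\cap U\neq\emptyset)\le C/a$, so the condition fails.

(ii) Sufficiency follows from (11) with $b=\sqrt N$, because $\delta(\sqrt N)\le E\{W(W\wedge\sqrt N)\}/\sqrt N$. For necessity, use

$$
W(W\wedge\sqrt N)\le W(W\wedge\lambda)+\sqrt N(W-\lambda)_+ .
$$

The right side has mean $NQ+\lambda/\sqrt N\le NQ+\sqrt{NQ}$.

(iii) Put $G(b)=E\{W^21(W>b)\}$. Lemma A.2 gives $V-NQ=E\{W(W-\lambda)_+\}$.

Suppose the stated condition holds. Since $\lambda^2=N\lambda\delta(\lambda)\le NG(\lambda)$, we must have $\lambda=o(\sqrt{NV})$. Then

$$
V-NQ\le\sqrt{NV}\,\lambda/N+G(\sqrt{NV})=o(V).
$$

Also $1+J=N^2Q/\lambda^2\to\infty$. Theorem 3.2 now gives $NR_N/V\to1$.

Conversely, suppose $NR_N/V\to1$. Then $V-NQ=o(V)$. This difference is at least $\lambda^2/N$ and at least $G(2\lambda)/2$. So $\lambda=o(\sqrt{NV})$ and $G(2\lambda)=o(V)$, which imply the condition. ∎

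### B.4 Proof of Theorem 4.1

Write $\phi=\phi^*$ for the vector in Lemma A.2. By (7), and because clumps have at most $\Delta$ cells,

$$
\sum_vp_v\phi_v^2\le2\int\sum_{v\in C}\phi_v^2\,d\Lambda\le2\Delta J . \tag{12}
$$

*Upper bound.* Write $\widehat\theta=\sum_vs_vk_vy_v$, where $k_v$ is the random weight of cell $v$. Balance gives $0\le k_v\le\lambda\phi_v1(E_v)$. Also $Ek_v\le m_v$ and

$$
\sum_v(m_v-Ek_v)=\int(W-\lambda)_+\,d\Lambda=\lambda . \tag{13}
$$

So the absolute bias is at most $\lambda$.

Two retained cells overlap exactly when they share a clump. Hence

$$
\sum_{u,v\text{ overlapping}}E(k_uk_v)=\int(W\wedge\lambda)^2d\Lambda=\lambda^2J . \tag{14}
$$

If $u$ and $v$ do not overlap, then $E_u$ and $E_v$ are independent, so $E(k_uk_v)\le\lambda^2\phi_u\phi_vp_up_v$. The same bound holds for $Ek_uEk_v$ for every pair. Therefore

$$
|\mathrm{cov}(k_u,k_v)|\le1(u,v\text{ overlap})\,E(k_uk_v)+\lambda^2\phi_u\phi_vp_up_v .
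$$

The weight $k_v$ is determined by the events $E_u$ for cells within two steps of $v$ in the overlap graph. Weights of cells more than five steps apart are thus independent. Each cell has at most $\Delta^5$ cells within five steps, and

$$
\phi_u\phi_vp_up_v\le\gamma(p_u\phi_u^2+p_v\phi_v^2)/2 .
$$

By (12) and (14), $\mathrm{var}(\widehat\theta)\le\lambda^2J(1+2\gamma\Delta^6)$. Adding the squared bias gives a risk of at most $(1+\varepsilon)Q$.

*Choice of a partition.* For a partition $\Pi$, put $\Phi_B=\max_{v\in S\cap B}\phi_v$, and let $n_\Pi(C)$ count the blocks that meet $C$. Every revealed cell is screened or belongs to a clump, so

$$
\sum_{B\in\Pi}\Phi_B^2\le\sum_{\text{clumps }C}n_\Pi(C)\max_{v\in C}\phi_v^2+\sum_{v\text{ screened}}\phi_v^2 .
$$

Draw $\Pi$ from Lemma A.5, independently of the treatments. By (7) and (12), the right side has mean at most $(\Delta^{6r/d}+\Delta^{-1}+2\gamma\Delta^2)J$. So some fixed partition $\Pi$, with blocks of size at most $\Delta$, satisfies

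$$
\sum_{B\in\Pi}E\Phi_B^2\le(1+\varepsilon)J . \tag{15}
$$

*Lower bound.* Given $t$, draw $\xi$ from the law $P_t$ of Lemma A.3, independently in each block of this partition. Set $y_v=s_v\xi_v$. The data have likelihood ratio $\prod_B(1+t\Phi_BZ_B)$, and the $Z_B$ are independent given the treatments and $t$.

The target $\theta=\sum_vm_v\xi_v$ has $E(\theta\mid t)=t\mu$. Given the treatments and $t$, the sign $\xi_v$ is uncorrelated with the scores of other blocks. The score of its own block is zero unless that block meets $S$. Lemma A.3(c) therefore gives

$$
E(\theta\dot\ell_t\mid t)\le\sum_{B}\mathrm{pr}(S\cap B\ne\emptyset)\sum_{v\in B}m_v\phi_v\le\Delta\gamma\mu .
$$

A Bayes risk is at most the maximum risk. By (15), Lemma A.4, and Lemma A.2,

$$
R\ge\frac{(1-\Delta\gamma)^2(1+J)Q}{[1+\{(1+\varepsilon)J\}^{1/2}]^2}\ge\frac{(1-\Delta\gamma)^2}{1+\varepsilon}\,\kappa(J)Q .
$$

Since $\Delta\gamma\le1/2$ and $\Delta\ge2$, we have $(1-\Delta\gamma)^{-2}\le1+6\Delta\gamma\le1+\varepsilon$. This proves the lower bound.

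*The partition formula.* For the partition in (15), the choice $\phi^*$ gives

$$
Q(\Pi)\ge\frac{\mu^2}{1+(1+\varepsilon)J}\ge \frac{Q}{1+\varepsilon}.
$$

Now take any partition with blocks of size at most $\Delta$, and put $k_B=\sum_{v\in B}k_v$. Split the pairs within each block into those that overlap and those that do not. The bounds above give $\sum_BEk_B^2\le\lambda^2J(1+2\gamma\Delta^2)$.

For any $\psi\in[0,1]^{\mathcal V}$, put $\Psi_B=\max_{v\in S\cap B}\psi_v$. By (13) and the Cauchy–Schwarz inequality,

$$
\sum_vm_v\psi_v\le\lambda+\sum_BE(k_B\Psi_B)\le\Big(\lambda^2+\sum_BEk_B^2\Big)^{1/2}\Big(1+\sum_BE\Psi_B^2\Big)^{1/2}.
$$

Hence $Q(\Pi)\le(1+\varepsilon)Q$. ∎

### B.5 Proof of Corollary 4.1

We use the inequality of Hoeffding (1963): a binomial or hypergeometric count from $k$ draws exceeds its mean by $ak$ or more with probability at most $e^{-2ka^2}$, and likewise for the lower tail.

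The degree condition gives $\bar d\to\infty$, $D\to\infty$, $(\log D)^2=o(d)$, and $d=o(\bar d\wedge\log n)$.

*The rare cells satisfy Assumption 4.1.* For a cell of unit $j$, let $\mathcal N_v$ consist of $j$ and its neighbors. Then (N1) holds with $\Delta=2(D+1)^3$, and every rare cell has $p_v\le e^{-2\epsilon_0^2d}$.

For (N3), suppose $\rho(u,v)>r$. By symmetry we may assume $|\mathcal N_u\setminus\mathcal N_v|>r/2$. Write $u=(j,z,l)$, and let $F$ be the set of neighbors of $j$ outside $\mathcal N_v$. Then $k=|F|\ge r/2-1$.

Let $E_u'$ be the event that $u$ is revealed after the treatments in $F$ are redrawn independently. The event $E_v$ does not involve $F$. Conditioning on the other treatments and applying the Cauchy–Schwarz inequality gives

$$
\mathrm{pr}(E_u\cap E_v)^2\le p_v\,\mathrm{pr}(E_u\cap E_u').
$$

Given $E_u$, the original number treated in $F$ is hypergeometric with mean $kl/d_j$. The redrawn number is binomial with mean $kp$. These means differ by at least $\epsilon_0k$, and $E_u'$ requires the two numbers to agree. So $\mathrm{pr}(E_u'\mid E_u)\le2e^{-\epsilon_0^2k/2}$.

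Thus (N2) and (N3) hold with $\gamma=2e^{-\epsilon_0^2(r-2)/8}$. Since $r=\sqrt d$ is of larger order than $\log D$, we have $\gamma\Delta^6\to0$ and $r\log\Delta/d\to0$. Theorem 4.1 therefore applies to the rare cells for large $n$, with $\varepsilon\to0$.

*The other cells are negligible.* Always $|c_v|\le1/n$. If $d_j<d$, then $p_v\ge q^{d}$. If $|l/d_j-p|<\epsilon_0$, then (9) gives $|c_v|/p_v\le1/(qn)$.

So each unit contributes at most $q^{-d}/n$ in absolute value to the Horvitz–Thompson part. Its contribution is independent of those of all but at most $(D+1)^2$ units. This part is unbiased for its share of $\theta$, with variance at most

$$
Q_0=(D+1)^2q^{-2d}/n .
$$

Let $U$ be the set of rare cells of units with $d_j\ge\bar d/2$. For large $n$ there are at least $n/D$ such units. For each of them, $b_j(\cdot\,;\alpha)$ concentrates on rare cells with $l/d_j$ near $\alpha$. If $z=z'$, then $\alpha'\ne\alpha$, and $b_j(\cdot\,;\alpha')$ concentrates elsewhere. Hence each such unit has mass at least $1/(2n)$ in $U$ for large $n$, and $m(U)\ge1/(2D)$.

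Also $\nu(U)\le\sum_{v\in U}p_v\le2ne^{-\epsilon_0^2\bar d}$. Taking $\phi=1_U$ in the form of (1) given by Lemma A.2,

$$
Q\ge\frac{1}{4D^2(1+2ne^{-\epsilon_0^2\bar d})}. \tag{16}
$$

Since $d$ and $\log D$ are $o(\bar d\wedge\log n)$, it follows that $Q_0/Q\to0$.

Adding or subtracting the Horvitz–Thompson part converts estimators of the rare part of $\theta$ into estimators of $\theta$, and conversely. By Minkowski's inequality this changes the root mean squared error by at most $\sqrt{Q_0}$. The first claim now follows from Theorem 4.1.

*The exact constant.* By (7) and the size of clumps, every set $U'$ of rare cells has $\nu(U')\ge\sum_{v\in U'}p_v/(2\Delta)$. The cap is below the highest level, so

$$
\lambda\le\max_{U'\neq\emptyset}\frac{m(U')}{\nu(U')}\le\frac{2\Delta q^{-(D+1)}}{n}.
$$

Together with (16), this gives $1+J=Q/\lambda^2\ge c'nq^{2D}/(D\Delta)^2$ for a constant $c'>0$. The right side tends to infinity under the stated bound on $D$. Finally, $Q\le\lambda\int W\,d\Lambda\le2\lambda\to0$. ∎

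## C Proof of the Lemmas in Section A

### C.1 Proof of Lemma A.1

The allocations form a nonempty compact set, so a minimizer exists. Suppose it has $h_v(\omega)>0$, $v\in S(\omega')$, and $W(\omega')<W(\omega)$. Lower $h_v(\omega)$ by $a/\Lambda(\omega)$ and raise $h_v(\omega')$ by $a/\Lambda(\omega')$. The objective changes by $2a\{W(\omega')-W(\omega)\}+O(a^2)$, which is negative for small $a>0$. So every minimizer is balanced.

Now let $h$ be balanced. Each cell has positive weight somewhere, so $f_v>0$. By definition $W(\omega)\ge f_v$ for $v\in S(\omega)$, with equality when $h_v(\omega)>0$. This gives the first identity in (2). Summing $h_v\psi(f_v)=h_v\psi(W)$ over $v$ and integrating gives (10).

For any other allocation $h'$ with load $W'$,

$$
\int W'W\,d\Lambda\ge\sum_vf_v\int h_v'\,d\Lambda=\sum_vm_vf_v=\int W^2d\Lambda .
$$

Hence $\int W'^2d\Lambda\ge\int W^2d\Lambda+\int(W'-W)^2d\Lambda$. So $h$ is a minimizer, and the optimal load is unique.

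Finally, every $U$ satisfies $m(U)\le\int W1(S\cap U\ne\emptyset)\,d\Lambda$. Thus $m(U)-b\,\nu(U)\le\int(W-b)_+d\Lambda$. For $U=\{v:f_v>b\}$, the set $S$ meets $U$ exactly when $W>b$, and (10) gives equality. ∎

### C.2 Proof of Lemma A.2

By (2), $\max_{v\in S}\phi_v^*=(W\wedge\lambda)/\lambda$, which gives the first identity. Next,

$$
W(W\wedge\lambda)=(W\wedge\lambda)^2+\lambda(W-\lambda)_+ ,
$$

and the right side has mean $\lambda^2(J+1)/N=NQ$. By (10), $\mu=NQ/\lambda=\lambda(1+J)/N$. Hence $\mu^2=(1+J)Q$, and the ratio in (1) equals $Q$ at $\phi^*$.

For any other $\phi$, put $\Phi=\max_{v\in S}\phi_v\le1$. Then

$$
E\sum_vm_v\phi_v\le E(W\Phi)\le\frac\lambda N+E\{(W\wedge\lambda)\Phi\}\le\frac{\lambda}{N}\big\{1+(J\cdot NE\Phi^2)^{1/2}\big\}.
$$

By the Cauchy–Schwarz inequality, the right side is at most $\{Q(1+NE\Phi^2)\}^{1/2}$. This proves (1). No step uses that the measure has total mass one. ∎

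### C.3 Proof of Lemma A.3

Order the cells so that $\phi_1\ge\phi_2\ge\cdots$. Let $\xi_1$ be a sign with mean $t\phi_1$, and set $\xi_{k+1}=\xi_k\zeta_k$. Here the $\zeta_k$ are signs with means $\phi_{k+1}/\phi_k$, independent of each other and of $\xi_1$. This gives (a).

If $k$ is the first index in $S$, then $Z=\xi_k$. Every other coordinate in $S$ equals $Z$ times a product of signs $\zeta_l$ with $l\ge k$. These signs are independent of $Z$, and their law is free of $t$. So the likelihood ratio is that of $Z$, which proves (b).

For (c), write $\dot\ell_t=\Phi(Z-t\Phi)/(1-t^2\Phi^2)$. When $\phi_u\ge\phi_v$,

$$
\mathrm{cov}_t(\xi_u,\xi_v)=\frac{\phi_v}{\phi_u}(1-t^2\phi_u^2).
$$

Thus $E_t(\xi_v\dot\ell_t)=\phi_v$ if $\phi_v\le\Phi$. If $\phi_v>\Phi$, then

$$
E_t(\xi_v\dot\ell_t)=\frac{\Phi^2}{\phi_v}\cdot\frac{1-t^2\phi_v^2}{1-t^2\Phi^2}\le\phi_v . \qquad\text{∎}
$$

### C.4 Proof of Lemma A.4

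Put $k=\sqrt K$, and give $t$ the density $\varpi(t)\propto(1-t^2)^{k/2-1}$ on $(-1,1)$. Then $Et^2=1/(k+1)$ and $E(1-t^2)=k/(k+1)$.

Let $L_t$ be the likelihood ratio, and define the bounded variable

$$
\Gamma=(1-t^2)\dot\ell_t-kt .
$$

Then $\Gamma\varpi L_t$ is the derivative in $t$ of $(1-t^2)\varpi L_t$, which vanishes at $t=\pm1$. So $\Gamma$ has mean zero given the data. Hence $E(\widehat\theta\,\Gamma)=0$ for every estimator with finite Bayes risk, and

$$
E\{(\widehat\theta-\theta)\Gamma\}=k\mu Et^2-E\{(1-t^2)\theta\dot\ell_t\}\ge\frac{(1-\eta)\mu k}{k+1}.
$$

Given $t$, the score has mean zero and variance $\sum_bE\{\Phi_b^2/(1-t^2\Phi_b^2)\}\le k^2/(1-t^2)$. Therefore

$$
E\Gamma^2\le k^2E(1-t^2)+k^2Et^2=k^2 .
$$

The Cauchy–Schwarz inequality completes the proof. ∎

### C.5 Proof of Lemma A.5

We adapt the exponential shifts of Miller et al. (2013). Cells at distance less than $2d$ overlap, so every open ball of radius at most $2d$ contains at most $\Delta$ cells.

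Give the cells independent exponential variables $\delta_u$ with rate $\beta=3\log\Delta/d$. Each cell $v$ chooses the center $u$ that maximizes $\delta_u-\rho(u,v)$ among cells with $\rho(u,v)<d$. Cells with the same center form a block, so blocks have at most $\Delta$ cells.

Let $C$ have diameter at most $r$, and fix $v_0\in C$. All centers chosen by members of $C$ lie in $F=\{u:\rho(u,v_0)<d+r\}$, and $|F|\le\Delta$. The event that $\delta_u\ge d$ for some $u\in F$ has probability at most $\Delta e^{-\beta d}=\Delta^{-2}$. It contributes at most $\Delta^{-1}$ to the expected number of blocks.

Outside this event, each $v\in C$ chooses the maximizer over all of $F$. Indeed, cells of $F$ at distance at least $d$ from $v$ have negative scores, while $v$ itself has a positive score. By the triangle inequality, any chosen center $u$ then satisfies

$$
\delta_u-\rho(u,v_0)\ge\delta_{u'}-\rho(u',v_0)-2r\quad\text{for all }u'\in F .
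$$

For every real $a$, $\mathrm{pr}(\delta_u\ge a-2r)\le e^{2\beta r}\mathrm{pr}(\delta_u\ge a)$. Condition on the other shifts. The displayed event is then at most $e^{2\beta r}$ times as likely as the event that $u$ maximizes $\delta_u-\rho(u,v_0)$ over $F$. These last probabilities sum to one over $u\in F$. So the remaining contribution is at most $e^{2\beta r}=\Delta^{6r/d}$. ∎

## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 11.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

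Chen, J. Y., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. arXiv:1911.03605.

Cover, T. M. (1972). Broadcast channels. *IEEE Transactions on Information Theory*, 18.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

Hajek, B. (1990). Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory*, 36.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21.

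Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association*, 103.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, 37.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Karwa, V., Airoldi, E. M., and Rubin, D. B. (2026). Average versus expected causal effects under interference: Modeling assumptions and estimation bottlenecks. arXiv:2611.12690.

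Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68.

Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7.

Miller, G. L., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *ACM Symposium on Parallelism in Algorithms and Architectures*.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika*, 109. arXiv:2004.08950.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

Qu, Z., Xiong, R., Liu, J., and Imbens, G. (2021). Semiparametric estimation of treatment effects in observational studies with heterogeneous partial interference. arXiv:2107.12420.

Sengupta, S., Imai, K., and Papadogeorgou, G. (2025). Low-rank covariate balancing estimators under interference. arXiv:2512.13944.

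Zhang, Y. and Imai, K. (2023). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.
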